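# Hermite Polynomial Features without Mehler's Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Hermite polynomial features approximate the Gaussian kernel with few coordinates, which makes them attractive for differentially private data generation. Vinaroz et al. (2022) justify this by proving that, on standard normal data, the expected error of Hermite features of order $C$ is at most $3^{-C}/(3\sqrt2)$, while that of $C$ random Fourier features is at least $1/(8C)$. Their proof imports Mehler's formula for the first bound and computes the variance of a trigonometric sum for the second. We show that both steps can be removed. The upper bound follows from one change of variable and a comparison of leading coefficients. The lower bound, with the better constant $1/5$, follows by averaging over the data first. The proof contains no infinite series, and Mehler's formula becomes a corollary.

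## 1 Introduction

A kernel mean embedding summarizes a dataset by the average of a feature map. If the map is finite-dimensional, this average can be privatized once and then used to train a generator. Every coordinate receives noise, so short feature maps are preferable. Harder et al. (2021) use random Fourier (RF) features for this purpose, and Vinaroz et al. (2022) use Hermite polynomial (HP) features.

The main theoretical result behind the second choice is Proposition B.1 of Vinaroz et al.: the HP error decays exponentially, while the RF error cannot decay faster than $1/C$. The existing proofs of the HP bound that we know of first represent the kernel as an infinite Hermite series and then sum its tail. Most of the work lies in that representation.

We instead expand the squared error of the *finite* approximation. This requires only one inner product per feature, which is determined by the leading coefficient of a polynomial. For RF features, we integrate out the data before taking any moment, so that only an average of independent variables in $[0,1]$ remains.

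Sec. 2 fixes notation and Sec. 3 gives the whole proof. The appendices contain extensions, including the multivariate approximation result of Vinaroz et al. (their Proposition C.3), whose statement needs two corrections.

## 2 Background

We recall two Gaussian integrals and the two feature maps.

### 2.1 The Gaussian kernel

For $0<\rho<1$, let
$$k(x,y)=\exp\Big(-\frac{\rho}{1-\rho^2}(x-y)^2\Big).$$
For $W\sim\mathcal N(0,v)$, $t\in\mathbb R$ and $a\ge0$, we have
$$\mathbb E\cos(tW)=e^{-vt^2/2},\qquad \mathbb E\,e^{-aW^2}=(1+2av)^{-1/2}.\tag{1}$$
We write $\gamma$ for the standard normal density.

### 2.2 Random Fourier features

For even $C\ge2$, draw $\omega_1,\dots,\omega_{C/2}$ from $\mathcal N\big(0,\frac{2\rho}{1-\rho^2}\big)$, independently of each other and of the data. The RF map (Rahimi & Recht, 2007) has the $C$ coordinates $\sqrt{2/C}\cos(\omega_jx)$ and $\sqrt{2/C}\sin(\omega_jx)$. Its kernel is
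$$k_{\boldsymbol\omega}(x,y)=\langle\hat\phi_{RF,\boldsymbol\omega}(x),\hat\phi_{RF,\boldsymbol\omega}(y)\rangle=\frac2C\sum_{j=1}^{C/2}\cos\big(\omega_j(x-y)\big).$$

### 2.3 Hermite polynomial features

The Hermite polynomial $H_c(x)=(-1)^ce^{x^2}\frac{d^c}{dx^c}e^{-x^2}$ has leading term $2^cx^c$. For $d\le c$, integrating by parts $c$ times gives
$$\int H_dH_c\,e^{-x^2}dx=\int H_d^{(c)}e^{-x^2}dx=\sqrt\pi\,2^cc!\,\delta_{cd}.\tag{2}$$
Put $\kappa=\frac{1-\rho}{1+\rho}$ and
$$\lambda_c=(1-\rho)\rho^c,\qquad h_c=\frac{H_c}{(2^cc!\sqrt\kappa)^{1/2}},\qquad f_c(x)=e^{-\frac{\rho}{1+\rho}x^2}h_c(x).$$
The HP map of order $C\ge0$ is $\hat\phi^{(C)}_{HP}=(\sqrt{\lambda_0}f_0,\dots,\sqrt{\lambda_C}f_C)$, as in eq. 6 of Vinaroz et al. Its kernel is
$$k_C(x,y)=\langle\hat\phi^{(C)}_{HP}(x),\hat\phi^{(C)}_{HP}(y)\rangle=\sum_{c=0}^C\lambda_cf_c(x)f_c(y).$$
These are only definitions. We assume no relation between $k_C$ and $k$.

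## 3 Our proof

**Theorem 3.1.** *Let $X,Y$ be independent standard normal variables and let $\rho=1/3$. For every $C\ge0$,*
$$\mathbb E\,\big|k(X,Y)-k_C(X,Y)\big|\le\frac1{3\sqrt2}\Big(\frac13\Big)^C,\tag{3}$$
*and for every even $C\ge2$,*
$$\mathbb E\,\big|k(X,Y)-k_{\boldsymbol\omega}(X,Y)\big|\ge\frac1{5C}.\tag{4}$$

This is Proposition B.1 of Vinaroz et al., with the kernel and feature maps fixed in their proof, and with $1/8$ improved to $1/5$. Their statement calls the order-$C$ map "$C$-dimensional", although it has $C+1$ coordinates. Appendix C covers the literal reading too.

For $\rho=1/3$, the definitions become
$$k(x,y)=e^{-\frac38(x-y)^2},\qquad\lambda_c=\tfrac23\,3^{-c},\qquad f_c(x)=e^{-x^2/4}h_c(x),\qquad\omega_j\sim\mathcal N(0,\tfrac34),$$
and eq. 2 says that $\mathbb E[f_c(X)f_d(X)]=\delta_{cd}$. Below, kernels written without arguments are evaluated at $(X,Y)$.

### 3.1 HP features: comparing leading coefficients

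*Proof of eq. 3.* Since $\frac38(x-y)^2+\frac34y^2=\frac14x^2+\frac18(3y-x)^2$, we have
$$k(x,y)\,e^{-y^2/4}\,\gamma(y)=e^{-x^2/4}\,\gamma\Big(\frac{3y-x}2\Big).$$
Multiply by $h_c(y)$ and integrate, substituting $y=(x+2z)/3$:
$$\mathbb E\big[k(x,Y)f_c(Y)\big]=\frac23\,e^{-x^2/4}\int h_c\Big(\frac{x+2z}3\Big)\gamma(z)\,dz.$$
The integral is a polynomial in $x$ with the same leading term as $3^{-c}h_c(x)$. The right side is therefore $\lambda_cf_c(x)$ plus a linear combination of $f_0(x),\dots,f_{c-1}(x)$. By orthonormality,
$$\mathbb E\big[k(X,Y)f_c(X)f_c(Y)\big]=\lambda_c.\tag{5}$$
Expanding the square now gives
$$\mathbb E(k-k_C)^2\overset{(a)}=\mathbb E\,k^2-2\sum_{c=0}^C\lambda_c^2+\sum_{c=0}^C\lambda_c^2\overset{(b)}=\frac12-\frac49\sum_{c=0}^C9^{-c}=\frac12\,9^{-(C+1)},\tag{6}$$
where $(a)$ uses eq. 5 and orthonormality, and $(b)$ uses eq. 1 with $X-Y\sim\mathcal N(0,2)$. The Cauchy–Schwarz inequality turns eq. 6 into eq. 3. $\square$

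### 3.2 RF features: averaging over the data first

*Proof of eq. 4.* Let $U_j=e^{-\omega_j^2}\in[0,1]$. By eq. 1,
$$\mathbb E_{X,Y}\cos\big(\omega_j(X-Y)\big)=U_j,\qquad\mathbb E\,k=\mathbb E\,U_j=\sqrt{2/5},\qquad\mathbb E\,U_j^2=1/2.$$
Hence $S:=\mathbb E_{X,Y}[k_{\boldsymbol\omega}-k]=\frac2C\sum_j(U_j-\mathbb EU_j)$, and
$$\mathbb E\,|k-k_{\boldsymbol\omega}|\overset{(a)}\ge\mathbb E|S|\overset{(b)}\ge\mathbb E\,S^2\overset{(c)}=\frac2C\Big(\frac12-\frac25\Big)=\frac1{5C},\tag{7}$$
where $(a)$ is the triangle inequality, $(b)$ holds because $|S|\le1$, and $(c)$ uses the independence of the $U_j$. $\square$

## 4 Related Work

Three lines of earlier work are relevant.

The first expands the Gaussian kernel in Hermite functions. The expansion is the formula of Mehler (1866), with analytic proofs in Watson (1933) and a combinatorial proof in Foata (1978). Zhu et al. (1997) give it as an eigen-decomposition. Vinaroz et al. (2022) cite the formula and integrate the square of its tail to reach eq. 6. We keep their choice of $\rho$, their use of orthogonality and their passage from squared to absolute error. Tronarp & Karvonen (2024, Proposition 5.3) also obtain eq. 6, up to rescaling. They build the expansion by mapping a complete orthonormal basis of $L^2(\mathbb R)$ into the kernel's reproducing kernel Hilbert space. The recent spectral analysis of Ebner et al. (2026) uses both completeness and Mehler's formula. Thus eq. 6 is known, and our contribution is to reach it without first establishing the expansion.

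The second reads eigenvalues from leading coefficients. This is a classical device for operators that preserve polynomial degree, and we borrow it in eq. 5. Diaconis et al. (2008) use it systematically for Gibbs samplers, and Chun et al. (2024, Appendix F.2) apply it to the Gaussian kernel. A list of eigenvalues does not control the truncation error until one knows that none is missing. We avoid this question by combining Bessel's identity, which is step $(a)$ of eq. 6, with the explicit value of $\mathbb E\,k^2$. The link between such a squared norm and a sum of squared coefficients is also familiar from the theory of bivariate distributions (Lancaster, 1958).

The third studies the error of RF features. Sutherland & Schneider (2015) compute the variance of $k_{\boldsymbol\omega}(x,y)$ at each pair of points and integrate it over the data. Vinaroz et al. derive the same variance, bound its average by Jensen's inequality and a double Gaussian integral, and use boundedness to pass to the absolute error. Step $(b)$ of eq. 7 is their boundedness argument. Reversing the order of averaging makes the pointwise variance unnecessary.

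## 5 Summary and Discussion

We proved the separation between HP and RF features from eqs. 1 and 2, both of which the original proof also uses. In the HP bound, one substitution replaces Mehler's formula and the termwise integration of a double series. No generating function, completeness theorem or spectral theorem takes their place. In the RF bound, the calculation reduces to $\operatorname{Var}(e^{-\omega^2})=\frac12-\frac25$.

The exact error in eq. 6 depends on the data distribution being the Gaussian under which the features are orthogonal. For arbitrary distributions, Appendix A gives convergence but no exact error.

# Appendix

Theorem 3.1 does not depend on anything below.

## A General length scales and multi-dimensional inputs

We first run the argument of Sec. 3.1 for arbitrary $\rho\in(0,1)$.

**Lemma A.1.** *If $X,Y$ are independent with density $q(x)=\sqrt{\kappa/\pi}\,e^{-\kappa x^2}$, then $\mathbb E(k-k_C)^2=\kappa\rho^{2C+2}$.*

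*Proof.* Let $w(x)=e^{-\rho x^2/(1+\rho)}$. Since $w^2q=\sqrt{\kappa/\pi}\,e^{-x^2}$, eq. 2 shows that the $f_c$ are orthonormal under $q$. Dividing the identity
$$\rho(x-y)^2+(1-\rho)y^2=\rho(1-\rho)x^2+(y-\rho x)^2$$
by $-(1-\rho^2)$ and exponentiating gives
$$k(x,y)w(y)q(y)=(1-\rho)\,w(x)\,g(y-\rho x),$$
where $g$ is the density of $W\sim\mathcal N(0,(1-\rho^2)/2)$. Hence
$$\mathbb E[k(x,Y)f_c(Y)]=(1-\rho)\,w(x)\,\mathbb E\,h_c(\rho x+W).$$
The last expectation has the same leading term as $\rho^ch_c(x)$, so eq. 5 holds. By eq. 1, $\mathbb E\,k^2=(1+4\rho/(1-\rho)^2)^{-1/2}=\kappa$. Therefore $\mathbb E(k-k_C)^2=\kappa-\sum_{c=0}^C\lambda_c^2=\kappa\rho^{2C+2}$. $\square$

This yields Mehler's formula and its multivariate form. Vinaroz et al. derive the latter from theorems of Mercer and Slepian, with the parameter $\alpha=1/\rho$.

**Proposition A.2.** *We have $k_C\to k$ uniformly on bounded sets. More generally, let $A$ be a positive definite $D\times D$ matrix, and put*
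$$B=\sqrt{\tfrac{1-\rho^2}{\rho}}\,A^{1/2},\qquad\Phi_C(\mathbf x)=\bigotimes_{d=1}^D\hat\phi^{(C)}_{HP}\big((B\mathbf x)_d\big).$$
*Then $\|\Phi_C(\mathbf x)\|_2\le1$ for all $\mathbf x$, and uniformly on bounded sets,*
$$\langle\Phi_C(\mathbf x),\Phi_C(\mathbf y)\rangle\longrightarrow\exp\big(-(\mathbf x-\mathbf y)^\top A(\mathbf x-\mathbf y)\big).$$

*Proof.* For $u_c=H_c/\sqrt{2^cc!}$, the standard recurrence $H_{c+1}=2xH_c-2cH_{c-1}$ reads
$$u_{c+1}=x\sqrt{\tfrac2{c+1}}\,u_c-\sqrt{\tfrac c{c+1}}\,u_{c-1}.$$
By induction, for $|x|\le R$,
$$|u_c(x)|\le\prod_{j=1}^c\big(1+R\sqrt{2/j}\big)\le e^{R\sqrt{8c}}.$$
Thus $|\lambda_cf_c(x)f_c(y)|\le\rho^ce^{2R\sqrt{8c}}$ on $[-R,R]^2$. This bound is summable, so $k_C$ converges uniformly on bounded sets to a continuous function. By Lemma A.1 and Fatou's lemma, the limit equals $k$ almost everywhere, and hence everywhere.

Setting $x=y$ gives $\|\hat\phi^{(C)}_{HP}(x)\|_2^2\le k(x,x)=1$. Both multivariate claims now follow from $\langle\Phi_C(\mathbf x),\Phi_C(\mathbf y)\rangle=\prod_dk_C\big((B\mathbf x)_d,(B\mathbf y)_d\big)$. $\square$

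**Remark 1.** Proposition A.2 differs from the printed Proposition C.3 of Vinaroz et al. in two necessary ways.

- We use the normalization and indexing of their eq. 6. With the coefficients printed in Proposition C.3, the even-order features are unbounded at $x=0$.
- Uniformity cannot hold on all of $\mathbb R^D$. For fixed $C$, $\Phi_C(\mathbf x)\to0$ as $\|\mathbf x\|\to\infty$, while the kernel equals $1$ on the diagonal.

The squared maximum mean discrepancy is a linear combination of three expectations of the kernel. By the norm bound and dominated convergence, its HP approximation still converges for every fixed pair of distributions.

## B The exact rate for random Fourier features

The fourth moment method (see Berger, 1997), applied to the same variable $S$, gives the true order of the RF error.

**Proposition B.1.** *In the setting of Theorem 3.1,*
$$\frac1{\sqrt{20C}}\le\mathbb E\,|k-k_{\boldsymbol\omega}|\le\sqrt{\frac2C}.$$

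*Proof.* Let $m=C/2$ and $V_j=U_j-\sqrt{2/5}$. Then $\mathbb EV_j^2=1/10$ and $V_j^2\le2/5$, so $\mathbb EV_j^4\le4/100$. Consequently,
$$\mathbb ES^4\le\frac{4m+3m(m-1)}{100\,m^4}\le4(\mathbb ES^2)^2.$$
Hölder's inequality gives $(\mathbb ES^2)^3\le(\mathbb E|S|)^2\,\mathbb ES^4$. Hence $(\mathbb E|S|)^2\ge\mathbb ES^2/4=1/(20C)$, and step $(a)$ of eq. 7 gives the lower bound.

For fixed $x,y$, the variable $k_{\boldsymbol\omega}(x,y)$ has mean $k(x,y)$ by eq. 1, and variance at most $1/m$. The Cauchy–Schwarz inequality gives the upper bound. $\square$

## C Feature maps with exactly $C$ coordinates

The statement of Vinaroz et al. leaves $\rho$ unspecified. If both maps must have exactly $C$ coordinates, so that $C\ge2$ is even, their constants hold with $\rho=1/6$.

**Proposition C.1.** *Let $X,Y$ be independent standard normal variables, let $\rho=1/6$, and let $C\ge2$ be even. Then*
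$$\mathbb E\,|k-k_{C-1}|\le\frac1{3\sqrt2}\Big(\frac13\Big)^C,\qquad\mathbb E\,|k-k_{\boldsymbol\omega}|\ge\frac1{8C}.$$

*Proof.* Here $\kappa=5/7$ and $\int\gamma^2/q=1/\big(2\sqrt{\kappa(1-\kappa)}\big)$. The Cauchy–Schwarz inequality under $q\otimes q$ and Lemma A.1 give
$$\mathbb E\,|k-k_{C-1}|\le\sqrt\kappa\,\rho^C\int\frac{\gamma^2}q=\sqrt{\frac78}\;6^{-C}\le\sqrt{\frac7{128}}\;3^{-C}\le\frac{3^{-C}}{\sqrt{18}}.$$

For the second bound, define $U_j$ and $S$ as in Sec. 3.2, now with $\omega_j\sim\mathcal N(0,12/35)$. By eq. 1, $\mathbb E\,k=\mathbb EU_j=\sqrt{35/59}\in(\frac12,\frac45)$ and $\operatorname{Var}U_j=\sqrt{35/83}-35/59>1/20$. Thus $|S|\le4/5$, and
$$\mathbb E\,|k-k_{\boldsymbol\omega}|\ge\mathbb E|S|\ge\frac54\,\mathbb ES^2\ge\frac54\cdot\frac2C\cdot\frac1{20}=\frac1{8C}.\qquad\square$$
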